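\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title{An Exact Convergence Criterion for the Extended Infinite Horizon Model Predictive Control of Uncertain Stable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\footnotesize
Model Predictive Control (MPC) selects each input by optimizing the response predicted by a model. In the extended infinite horizon MPC of Odloak, a slack variable with weight $S$ keeps this optimization feasible. Alvarez, de Bernardini and Gallesco proved that the optimal cost tends to zero when the model is exact, the set-point is reachable and $S$ is a large multiple of a specially built matrix. We replace their theorem by a necessary and sufficient condition, which also covers the robust, cost-contracting version of the controller. The plant is an unknown member of a compact family of open-loop stable linear models, its output and dynamic state are measured, the inputs lie in a rectangle, and all sufficiently small input moves satisfy the rate limits. The cost tends to zero for all initial states and all reachable set-points if and only if a sign condition on $S$ and the static gains holds, and the convergence is then globally exponential. When the plant gain $D_0$ is injective, the condition says that $\bar D^TSD_0$ is a P-matrix for every $\bar D$ in the convex hull of the gains. It does not involve the dynamics, the input horizon, the other weights or the scale of $S$. For an exact model it holds for every $D_0$ and every positive definite $S$. The same condition yields input-to-state stability. We also treat unreachable set-points, and give an exact criterion and a sharp tuning rule for zone control.
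\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) is the standard way of operating multivariable processes with constrained inputs. The controller plans a finite sequence of input moves with the help of a model, applies the first one, and plans again when a new measurement arrives. Two basic questions are whether the output reaches its set-point and whether the closed loop is stable. They can be asked in the nominal case, where the model is exact, and in the robust case, where one only knows a family of models containing the plant.

Rawlings and Muske (1993) obtained nominal stability from an infinite prediction horizon. Badgwell (1997) made this regulator robust through cost-contracting constraints: no model of the family may assign a higher cost to the new plan than to the remainder of the previous one. Odloak (2004) carried both ideas over to set-point tracking. He used an incremental model, the Output Prediction-Oriented Model (OPOM), and a slack variable, penalized by a matrix $S$, that absorbs the predicted offset. Versions with output zones are due to Gonz\'alez and Odloak (2009) and Gonz\'alez, Marchetti and Odloak (2009). For these controllers the cost of the true plant is non-increasing. The difficulty is to decide whether its limit is zero.

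Alvarez, de Bernardini and Gallesco (2024) gave a rigorous answer in the nominal case, for any input horizon $m$ and any static gain $D_0$. They construct a matrix $\hat S$ from $D_0$ and show that the cost tends to zero if $S=\beta\hat S$ with $\beta$ large, the set-point is reachable and the system starts at rest at the origin. Their argument is by contradiction and gives no rate.

The slack plays the role of the artificial reference in MPC for tracking (Limon et al., 2008). For those schemes it is known that the offset weight need not be large, and that the best reachable steady state is nominally exponentially stable (K\"ohler et al., 2023). The artificial steady states are usually kept strictly inside the constraints. Raymond et al.\ (2026) prove nominal asymptotic stability of an incremental MPC with non-unique steady inputs, using a terminal set. Under model error, Kuntz and Rawlings (2024) prove stability of a nonlinear offset-free MPC, for sufficiently small mismatch and with constraint back-offs at steady state. Shead, Muske and Rossiter (2008) showed by examples that MPC can settle at a wrong steady state when constraints are active. Conditions on static gains are classical for unconstrained integral control (Morari, 1985). We know of no earlier exact convergence condition, or rate, for the cost-contracting controller with slack.

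The objective of this paper is to provide both. We consider compact families of open-loop stable models, with no bound on the size of the mismatch. Theorem \ref{Conv} shows that convergence for all initial states and all reachable set-points is equivalent to global exponential convergence, and to an algebraic condition (P) on $S$ and the static gains. Singular gains and set-points that require saturated inputs are included. For a single model (P) always holds, so the theorem of Alvarez et al.\ (2024) is true for every positive definite $S$, from every initial state, with an exponential rate. For several models, multiplying $S$ by a large number never affects (P), while changing its shape can. Theorem \ref{Stab} adds disturbances and allows the constraints to be imposed on a sample of the family. Theorem \ref{Any} removes the reachability assumption.

The main step is Lemma \ref{Plan}, which bounds the whole optimal plan by its first move and the dynamic state. It prevents the controller from postponing its action indefinitely. We combine it with the notion of a common descent direction from multiobjective optimization (Fliege and Svaiter, 2000), and with the device, familiar from MPC for tracking, of perturbing the terminal steady state. Our constants are not explicit and may depend on $m$.

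The paper is organized as follows. Section 2 treats a fixed set-point and Section 3 treats zone control. The Appendix gives examples and shows how to run the controller from input and output measurements alone.

\section{Extended Infinite Horizon MPC}
\subsection{Formulation and results}

The plant is the OPOM system
\begin{equation}\label{plant}
x_s(k)=x_s(k-1)+D_0\Delta u(k),\qquad x_d(k)=Fx_d(k-1)+D_d\Delta u(k),\qquad k\ge1,
\end{equation}
with output $y(k)=x_s(k)+\Psi x_d(k)$ and $\Delta u(k)=u(k)-u(k-1)$. Here $x_s,y\in\R^{n_y}$, $x_d\in\R^{n_d}$ and $u\in\R^{n_u}$; complex modes are written in real form. The controller knows a set $\Omega$ of models $\theta=(F^\theta,D_0^\theta,D_d^\theta,\Psi^\theta)$ with these dimensions. Quantities without a superscript refer to the plant $p=(F,D_0,D_d,\Psi)$.

\begin{assump}\label{A1}
The set $\Omega$ is compact and contains $p$, and every $F^\theta$ has spectral radius smaller than $1$.
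\end{assump}

We fix an input horizon $m\ge1$, a positive semidefinite matrix $Q$ and positive definite matrices $R$ and $S$. We write $\langle a,b\rangle_M=a^TMb$ and $\|a\|_M^2=a^TMa$, and $\|\cdot\|$ is the euclidean norm. The input set $\UU$ is a compact rectangle with non-empty interior. The set $\Delta\UU$ of allowed moves is closed and convex, and contains the ball of radius $\rho>0$ about the origin. Some condition of this kind is needed, as $\Delta\UU=\{0\}$ shows; it is used implicitly in Alvarez et al.\ (2024). An \emph{initial state} is any triple $(u(0),x_s(0),x_d(0))$ with $u(0)\in\UU$.

A \emph{strategy} is a vector $w=(w_0,\dots,w_{m-1})\in\R^{mn_u}$ of moves, extended by $w_j=0$ for $j\ge m$. It is \emph{admissible} at time step $k$ if
\[
w_j\in\Delta\UU\quad\text{and}\quad u(k-1)+w_0+\dots+w_j\in\UU,\qquad 0\le j<m.
\]
Its sum and its shift are $\sigma w=w_0+\dots+w_{m-1}$ and $\tau w=(w_1,\dots,w_{m-1},0)$.

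At time step $k$ the controller knows $u(k-1)$, $y(k-1)$ and $x_d(k-1)$. Model $\theta$ starts from the dynamic state $x_d(k-1)$ and the static state $y(k-1)-\Psi^\theta x_d(k-1)$, which equals $x_s(k-1)$ if $\Psi^\theta=\Psi$. Let $x_s^\theta(j|k)$ and $y^\theta(j|k)$ be its predictions after the moves $w_0,\dots,w_j$. For a set-point $r$, its slack is $\delta^\theta=x_s^\theta(m-1|k)-r$ and its cost is
\[
V_k^\theta(w)=\sum_{j=0}^\infty\|y^\theta(j|k)-r-\delta^\theta\|_Q^2+\sum_{j=0}^{m-1}\|w_j\|_R^2+\|\delta^\theta\|_S^2 .
\]
A nominal model $\theta_k\in\Omega$ is chosen by an arbitrary rule. The control optimization problem is to minimize $V_k^{\theta_k}(w)$ over the admissible strategies that satisfy
\begin{equation}\label{contr}
V_k^\theta(w)\le V_k^\theta(\tau\Delta u_{k-1}^*)\qquad\text{for all }\theta\in\Omega.
\end{equation}
Here $\Delta u_k^*$ denotes the solution at time step $k$, and $\Delta u_0^*=0$. The solution exists and is unique, because the feasible set is compact, convex and contains $\tau\Delta u^*_{k-1}$, and the objective is strictly convex. The applied move $\Delta u(k)$ is the first move of $\Delta u_k^*$. We write $V_k^*=V_k(\Delta u_k^*)$ for the cost of the plant. If $\Omega=\{p\}$, then \eqref{contr} is redundant and we recover the controller and the cost $V_k^*$ of Alvarez et al.\ (2024).

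The vector $d=x_s(k)-D_0u(k)$ does not depend on $k$. It represents a constant output disturbance, which the controller need not know.

\begin{assump}\label{A2}
The set-point is reachable: $r=d+D_0u_r$ for some $u_r\in\UU$.
\end{assump}

Let $\DD=\conv\{D_0^\theta:\theta\in\Omega\}$. Our criterion is the following:
\begin{equation}\tag{P}
\max_{1\le i\le n_u}\ \xi_i\,(\bar D^TSD_0\,\xi)_i>0\qquad\text{for all }\bar D\in\DD\text{ and all }\xi\in\R^{n_u}\text{ with }D_0\xi\ne0.
\end{equation}
A square matrix $M$ is a P-matrix if its principal minors are positive, or equivalently if $\max_i\xi_i(M\xi)_i>0$ for all $\xi\neq0$ (Fiedler and Pt\'ak, 1962). Thus, for injective $D_0$, (P) says that every $\bar D^TSD_0$ is a P-matrix.

\begin{thm}[Convergence]\label{Conv}
Under Assumption \ref{A1}, the following are equivalent.
\begin{enumerate}
\item[(i)] $V_k^*\to0$ for every initial state and every $r$ satisfying Assumption \ref{A2}.
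\item[(ii)] There are $C>0$ and $\lambda\in(0,1)$ such that, for every initial state and every $r$ satisfying Assumption \ref{A2}, the input has a limit $u_\infty$ and, for all $k\ge1$,
\[
\sqrt{V_k^*}+\|y(k)-r\|+\|x_d(k)\|+\|u(k)-u_\infty\|\le C\lambda^k\big(\|y(0)-r\|+\|x_d(0)\|\big).
\]
\item[(iii)] Condition {\rm(P)} holds.
\end{enumerate}
If all models have the same static gain, in particular if $\Omega=\{p\}$, then these statements hold for every positive definite $S$.
\end{thm}

In the next theorem, and only there, a disturbance $\omega(k)\in\R^{n_y+n_d}$ is added to the right-hand sides of \eqref{plant}. The distance from $r$ to the steady outputs available at time $k$ is
\[
\nu(k)=\min_{v\in\UU}\|x_s(k)+D_0(v-u(k))-r\|.
\]
We fix any norm on the space of models.

\begin{thm}[Stability]\label{Stab}
Under Assumption \ref{A1} and {\rm(P)}, there are $\eps,C>0$ and $\lambda\in(0,1)$ with the following property. Suppose that \eqref{contr} is imposed only for $\theta$ in a set $\Omega'\subset\Omega$ containing a model within distance $\eps$ of $p$. Then, for all initial states, set-points and disturbances, and all $k\ge0$,
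\[
\sqrt{V_{k+1}^*}+\|y(k)-r\|+\|x_d(k)\|\le C\lambda^k\big(\|y(0)-r\|+\|x_d(0)\|\big)+C\sum_{j=1}^k\lambda^{k-j}\big(\|\omega(j)\|+\nu(j-1)\big).
\]
If every $D_0^\theta$ is injective and {\rm(P)} holds for every choice of $p\in\Omega$, then $\eps$, $C$ and $\lambda$ can be chosen independently of $p$.
\end{thm}

In the last case we may take for $\Omega'$ a finite $\eps$-net of $\Omega$. One convex program with finitely many quadratic constraints then serves a continuum of plants.

To describe what happens without (P) or Assumption \ref{A2}, let $E(u)=d+D_0u-r$. We call $u\in\UU$ a \emph{stalling point} if there is no $v\in\UU$ such that
\begin{equation}\label{stall}
\langle E(u),D_0^\theta(v-u)\rangle_S<0\qquad\text{for all }\theta\in\Omega.
\end{equation}

\begin{thm}[Arbitrary set-points]\label{Any}
Under Assumption \ref{A1}, for every $r$ and every initial state, $\Delta u_k^*\to0$, $x_d(k)\to0$, and every limit point of $(u(k))$ is a stalling point. If moreover all models have the same static gain, then $u(k)$ converges exponentially to a minimizer of $\|E(\cdot)\|_S^2$ on $\UU$, and $V_k^*$ converges exponentially to the minimum.
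\end{thm}

\subsection{Proofs of Theorems \ref{Conv}, \ref{Stab} and \ref{Any}}\label{Proofs}

Assumption \ref{A1} is in force throughout. So that the lemmas can be used again in Section 3, we prove them for a non-empty closed convex target set $\TT$; the present case is $\TT=\{r\}$. Let $e(z)=z-\Pi z$, where $\Pi$ is the projection on $\TT$ for the norm $\|\cdot\|_S$. It is standard that $e$ is $1$-Lipschitz for this norm and that $\|e(\cdot)\|_S^2$ is convex with gradient $2Se(\cdot)$. Hence
\begin{equation}\label{taylor}
0\le\|e(z+h)\|_S^2-\|e(z)\|_S^2-2\langle e(z),h\rangle_S\le\|h\|_S^2 .
\end{equation}
We put $E(u)=e(d+D_0u)$ and define stalling points by \eqref{stall}. With $x=x_d(k-1)$, the cost is
\begin{equation}\label{cost}
V_k^\theta(w)=q^\theta(x,w)+\|\delta^\theta\|_S^2,\qquad
\delta^\theta=e\big(x_s(k-1)+(\Psi-\Psi^\theta)x+D_0^\theta\sigma w\big),
\end{equation}
where
\[
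q^\theta(x,w)=\sum_{j\ge0}\Big(\Big\|\Psi^\theta x_j-D_0^\theta\sum_{i>j}w_i\Big\|_Q^2+\|w_j\|_R^2\Big),\qquad x_{-1}=x,\quad x_j=F^\theta x_{j-1}+D_d^\theta w_j .
\]

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\Omega,p,m,Q,R,S,\UU$ and $\rho$. In Lemmas \ref{Dec}--\ref{First} they can be taken independent of $p\in\Omega$.

Since $\Omega$ is compact, the powers of $F^\theta$ decay geometrically, uniformly in $\theta$. So $q^\theta$ is a quadratic form whose coefficients are continuous in $\theta$. For pairs $\zeta=(x,w)$ and $\zeta'=(x',w')$ we therefore have
\begin{equation}\label{qlip}
q^\theta(\zeta)\ge c\|w\|^2,\qquad |q^\theta(\zeta)-q^\theta(\zeta')|\le C\|\zeta-\zeta'\|\,(\|\zeta\|+\|\zeta'\|).
\end{equation}
Dropping the term $j=0$ of the series gives
\begin{equation}\label{shift}
q^\theta(F^\theta x+D_d^\theta w_0,\tau w)\le q^\theta(x,w)-\|w_0\|_R^2 .
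\end{equation}
We will use optimality through the following Pareto property:
\begin{equation}\label{pareto}
\text{for every admissible $w$ there is $\theta\in\Omega$ with }V_k^\theta(w)\ge V_k^\theta(\Delta u_k^*).
\end{equation}
Indeed, an admissible strategy that lowered all the costs would satisfy \eqref{contr} and have a smaller objective. This remains true if \eqref{contr} is imposed only on a subset of $\Omega$. Lemmas \ref{Plan} and \ref{First} and Proposition \ref{Err} concern one time step and use only \eqref{pareto}, so they also hold in the setting of Theorem \ref{Stab}.

Let $\delta_k^*$ be the slack of the plant for the strategy $\Delta u_k^*$, and set
\[
b_k=\|\Delta u(k)\|+\|x_d(k-1)\|,\qquad v_k=u(k-1)+\sigma\Delta u_k^* .
\]
Without disturbances, $\delta_k^*=E(v_k)$. Finally, let $G=\sum_{j\ge0}(F^j)^TF^j$ and
\[
W_k(w)=V_k(w)+\gamma\|x_d(k-1)\|_G^2,\qquad W_k^*=W_k(\Delta u_k^*),
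\]
where $\gamma>0$ is fixed in the next lemma. That lemma is the shifting argument of Badgwell (1997) and Odloak (2004), with an additional term for the dynamic state.

\begin{lem}\label{Dec}
There is $\gamma>0$ such that, whenever $\omega(k)=0$,
\[
W_{k+1}(\tau\Delta u_k^*)\le W_k^*-cb_k^2 .
\]
If in addition \eqref{contr} is imposed for $\theta=p$, then $W_{k+1}^*\le W_k^*-cb_k^2$.
\end{lem}

\begin{proof}
At time step $k+1$, the slack of the plant for the shifted strategy is again $\delta_k^*$. By \eqref{shift}, $V_{k+1}(\tau\Delta u_k^*)\le V_k^*-\|\Delta u(k)\|_R^2$. From $F^TGF=G-I$ and Young's inequality, there is $C_1>0$ with
\[
\|x_d(k)\|_G^2\le\|x_d(k-1)\|_G^2-\tfrac12\|x_d(k-1)\|^2+C_1\|\Delta u(k)\|_R^2 .
\]
Take $\gamma=1/(2C_1)$. The last claim follows from \eqref{contr}.
\end{proof}

\begin{lem}\label{Plan}
We have $\|\Delta u_k^*\|\le Cb_k$.
\end{lem}

\begin{proof}
Write $w=\Delta u_k^*$ and $x=x_d(k-1)$, and let $\ell$ be the diameter of $\UU$. Every move has norm at most $\ell$. The claim is thus clear if $m=1$ or $\|w_0\|>\rho/2$. Otherwise, put
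\[
\hat w=\tau w+(w_0,0,\dots,0),\qquad s=\min\{1/2,\ \rho/(2\ell)\},\qquad w'=(1-s)w+s\hat w .
\]
The first move of $w'$ is $w_0+sw_1$, whose norm is at most $\rho$. Its other moves are convex combinations of points of $\Delta\UU$. Every partial sum of $\hat w$ is a partial sum of $w$, and $\UU$ is convex. Hence $w'$ is admissible. Moreover $\sigma w'=\sigma w$, so each model has the same slack for $w'$ as for $w$.

Let $w^\circ=(0,w_1,\dots,w_{m-1})$. By \eqref{shift}, $q^\theta(0,\tau w)\le q^\theta(0,w^\circ)$. The pair $(x,\hat w)$ is within distance $b_k$ of $(0,\tau w)$, and $(x,w)$ is within distance $b_k$ of $(0,w^\circ)$. So \eqref{qlip} gives
\[
q^\theta(x,\hat w)-q^\theta(x,w)\le Cb_k(b_k+\|w\|).
\]
As $q^\theta$ is a quadratic form, we obtain for every $\theta\in\Omega$
\begin{align*}
V_k^\theta(w')-V_k^\theta(w)&=s\big[q^\theta(x,\hat w)-q^\theta(x,w)\big]-s(1-s)\,q^\theta(0,\hat w-w)\\
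&\le s\big[Cb_k(b_k+\|w\|)-c\|\hat w-w\|^2\big].
\end{align*}
By \eqref{pareto}, the last bracket is non-negative. Since $\tau^m=0$, we have $w=\sum_{i=0}^{m-1}\tau^i(w-\tau w)$, and therefore
\[
\|w\|\le m\|w-\tau w\|\le m\big(\|w-\hat w\|+b_k\big).
\]
These two facts give $\|w\|^2\le Cb_k(b_k+\|w\|)$, which implies the claim.
\end{proof}

For $u\in\UU$ and a slack vector $\delta$, we measure the best descent common to all models by
\[
g(u,\delta)=\sup_{v\in\UU\setminus\{u\}}\ \min_{\theta\in\Omega}\ \frac{\langle\delta,D_0^\theta(u-v)\rangle_S}{\|u-v\|}.
\]
This function is Lipschitz in $\delta$, uniformly in $u$. It is lower semicontinuous in $(u,\delta)$, because for each $v$ the minimum is continuous on $\{u\ne v\}$. A point $u$ is a stalling point if and only if $g(u,E(u))\le0$.

\begin{lem}\label{First}
If $\|\Delta u_k^*\|\le\rho/2$, then $g(v_k,\delta_k^*)\le Cb_k$.
\end{lem}

\begin{proof}
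Write $w=\Delta u_k^*$. Let $v\in\UU\setminus\{v_k\}$ and $h=v-v_k$. For small $t>0$, the strategy $w^t=w+(0,\dots,0,th)$ is admissible. By \eqref{cost} and Lemma \ref{Plan}, the slacks for $w$ satisfy $\|\delta^\theta-\delta_k^*\|\le Cb_k$. Using \eqref{taylor}, \eqref{qlip} and Lemma \ref{Plan} again, we get for every $\theta$
\[
V_k^\theta(w^t)-V_k^\theta(w)\le2t\langle\delta_k^*,D_0^\theta h\rangle_S+Ctb_k\|h\|+Ct^2\|h\|^2 .
\]
By \eqref{pareto}, the maximum over $\theta$ of the right-hand side is non-negative. Dividing by $t$ and letting $t\to0$ yields $\min_\theta\langle\delta_k^*,D_0^\theta(v_k-v)\rangle_S\le Cb_k\|v_k-v\|$.
\end{proof}

\begin{lem}\label{Rest}
Suppose that there are no disturbances and that \eqref{contr} is imposed on all of $\Omega$. If $u(0)$ is a stalling point and $x_d(0)=0$, then $\Delta u_k^*=0$ and $V_k^*=\|E(u(0))\|_S^2$ for all $k\ge1$.
\end{lem}

\begin{proof}
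We have $V_1^\theta(0)=\|E(u(0))\|_S^2$ for all $\theta$. Let $w\ne0$ be admissible. Since $u(0)+\sigma w\in\UU$, some $\theta$ satisfies $\langle E(u(0)),D_0^\theta\sigma w\rangle_S\ge0$. For this model, \eqref{taylor} gives
\[
V_1^\theta(w)\ge q^\theta(0,w)+V_1^\theta(0)>V_1^\theta(0).
\]
So $0$ is the only feasible strategy. The state does not change, and the argument repeats at each step.
\end{proof}

\begin{prop}\label{Err}
Let $\TT=\{r\}$ and assume {\rm(P)}. Then
\[
W_k^*\le C\big(b_k^2+\nu(k-1)^2\big).
\]
If every $D_0^\theta$ is injective and {\rm(P)} holds for every $p\in\Omega$, then $C$ can be chosen independently of $p$.
\end{prop}

\begin{proof}
We first show that there is $\kappa>0$ such that
\begin{equation}\label{desc}
g\big(u,D_0(u-u')\big)\ge\kappa\|D_0(u-u')\|\qquad\text{for all }u,u'\in\UU.
\end{equation}
Let $\mathbf e_1,\dots,\mathbf e_{n_u}$ be the canonical basis. Let $A$ be a non-empty set of vectors $\pm\mathbf e_i$ with distinct indices, and let $K_A$ be the convex cone it generates. The cone $D_0K_A$ is finitely generated, hence closed. Take a unit vector $\delta=D_0\xi$ with $\xi\in K_A$, and take $\bar D\in\DD$. By (P), there is $i$ with $\xi_i(\bar D^TS\delta)_i>0$. Then $a=\sgn(\xi_i)\mathbf e_i$ belongs to $A$ and $\langle\delta,\bar Da\rangle_S>0$. The pairs $(\delta,\bar D)$ range over a compact set, and there are finitely many sets $A$. By homogeneity, there is therefore $\kappa>0$ such that
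\begin{equation}\label{cone}
\max_{a\in A}\langle\delta,\bar Da\rangle_S\ge\kappa\|\delta\|\qquad\text{for all }A,\ \delta\in D_0K_A\text{ and }\bar D\in\DD .
\end{equation}
Under the additional hypotheses, $\max_{a\in A}\langle D_0\xi,\bar Da\rangle_S/\|D_0\xi\|$ is continuous and positive in $(\xi,p,\bar D)$, for unit vectors $\xi\in K_A$. So one $\kappa$ serves all plants.

Now let $u,u'\in\UU$ and $\delta=D_0(u-u')$. If $\delta=0$, both sides of \eqref{desc} vanish. Otherwise take $A=\{\sgn(u_i-u_i')\mathbf e_i:u_i\ne u_i'\}$, so that $\delta\in D_0K_A$. The function $(h,\bar D)\mapsto\langle\delta,\bar Dh\rangle_S$ is bilinear on the product of the compact convex sets $\conv A$ and $\DD$. By \eqref{cone} and von Neumann's minimax theorem, there is $h\in\conv A$ with
\[
\langle\delta,\bar Dh\rangle_S\ge\kappa\|\delta\|\qquad\text{for all }\bar D\in\DD .
\]
We have $0<\|h\|\le1$. For small $t>0$, the $i$-th coordinate of $v=u-th$ lies between $u_i$ and $u_i'$ for every $i$. Since $\UU$ is a rectangle, $v\in\UU$, and \eqref{desc} follows.

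Next, write $\nu=\nu(k-1)$ and let $u'\in\UU$ attain the minimum that defines it. Then
\[
\|\delta_k^*-D_0(v_k-u')\|=\nu .
\]
If $\|\Delta u_k^*\|\le\rho/2$, then \eqref{desc} and Lemma \ref{First} give
\[
\kappa\|D_0(v_k-u')\|\le g(v_k,\delta_k^*)+C\nu\le C(b_k+\nu).
\]
If $\|\Delta u_k^*\|>\rho/2$, then $b_k\ge c$ by Lemma \ref{Plan}, and $\|D_0(v_k-u')\|\le Cb_k$ because $\UU$ is bounded. In both cases $\|\delta_k^*\|\le C(b_k+\nu)$. By Lemma \ref{Plan}, the other terms of $W_k^*$ are at most $Cb_k^2$.
\end{proof}

\noindent{\it Proof of Theorem \ref{Conv}.}
Assume (iii). Under Assumption \ref{A2} we have $\nu(k)=0$ for all $k$. Lemma \ref{Dec} and Proposition \ref{Err} then give $W_{k+1}^*\le\lambda^2W_k^*$ for some $\lambda\in(0,1)$. By \eqref{contr}, $W_1^*\le W_1(0)$, and
\begin{equation}\label{init}
\sqrt{W_1(0)}\le C\big(\|y(0)-r\|+\|x_d(0)\|\big).
\end{equation}
Since $y(k-1)-r=\delta_k^*+\Psi x_d(k-1)-D_0\sigma\Delta u_k^*$, we also have
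\begin{equation}\label{lower}
\sqrt{V_k^*}+\|y(k-1)-r\|+\|x_d(k-1)\|+\|\Delta u(k)\|\le C\sqrt{W_k^*}.
\end{equation}
In particular the moves are summable, so $u_\infty$ exists and $\|u(k)-u_\infty\|\le\sum_{j>k}\|\Delta u(j)\|$. This proves (ii), which clearly implies (i).

Suppose now that (P) fails for some $\bar D$ and $\xi$. Put $z=\bar D^TSD_0\xi$, so that $D_0\xi\neq0$ and $\xi_iz_i\le0$ for all $i$. Define a vertex $\bar u$ of $\UU$ as follows. If $\xi_i>0$ or $z_i<0$, let $\bar u_i$ be the upper bound of the $i$-th input; in this case $\xi_i\ge0$ and $z_i\le0$. Otherwise let $\bar u_i$ be the lower bound; in this case $\xi_i\le0$ and $z_i\ge0$. Then $u_r=\bar u-t\xi$ belongs to $\UU$ for some $t>0$, and $z^T(v-\bar u)\ge0$ for all $v\in\UU$.

Take $u(0)=\bar u$, $x_s(0)=D_0\bar u$, $x_d(0)=0$ and $r=D_0u_r$. Assumption \ref{A2} holds, $E(\bar u)=tD_0\xi\neq0$, and
\[
\langle E(\bar u),\bar D(v-\bar u)\rangle_S=t\,z^T(v-\bar u)\ge0\qquad\text{for all }v\in\UU .
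\]
As $\bar D$ is a convex combination of the gains, no $v$ satisfies \eqref{stall}. By Lemma \ref{Rest}, $V_k^*$ is a positive constant, so (i) fails.

Finally, if $\DD=\{D_0\}$, the products in (P) add up to $\|D_0\xi\|_S^2>0$, so (P) holds.
\qed

\medskip
In the proof that (iii) implies (ii), boundedness of $\UU$ served only to bound $\|\Delta u_k^*\|$ and $\|\delta_k^*\|$. The inequality $W_k^*\le W_1(0)$ does this as well. Hence the implication also holds for unbounded closed rectangles, with $C$ and $\lambda$ depending on a bound for $\|y(0)-r\|+\|x_d(0)\|$.

\medskip
\noindent{\it Proof of Theorem \ref{Stab}.}
For $\theta\in\Omega$, define
\[
N_\theta(\eta,x,w)^2=q^\theta(x,w)+\|\eta-\Psi^\theta x+D_0^\theta\sigma w\|_S^2+\gamma\|x\|_G^2 .
\]
This quadratic form is positive definite and continuous in $\theta$, so $N_\theta$ is a norm. By \eqref{cost},
\[
N_\theta\big(y(k-1)-r,\,x_d(k-1),\,w\big)^2=V_k^\theta(w)+\gamma\|x_d(k-1)\|_G^2,
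\]
which is $W_k(w)$ for $\theta=p$. We claim that there is $\lambda_0\in(0,1)$ with
\begin{equation}\label{step}
\sqrt{W_{k+1}(\tau\Delta u_k^*)}\le\lambda_0\sqrt{W_k^*}+C\big(\nu(k-1)+\|\omega(k)\|\big).
\end{equation}
For $\omega(k)=0$ this follows from the first part of Lemma \ref{Dec} and Proposition \ref{Err}. A disturbance $\omega(k)$ leaves $\Delta u_k^*$ unchanged and moves $(y(k),x_d(k))$ by at most $C\|\omega(k)\|$. The triangle inequality for $N_p$ gives the general case.

Fix $\mu>1$ with $\lambda:=\mu^2\lambda_0<1$. Choose $\eps$ so that $\mu^{-1}N_p\le N_\theta\le\mu N_p$ whenever $\theta\in\Omega$ is within distance $\eps$ of $p$. Constraint \eqref{contr} for such a model in $\Omega'$ yields
\[
\sqrt{W_k^*}\le\mu^2\sqrt{W_k(\tau\Delta u_{k-1}^*)},\qquad k\ge1 .
\]
Thus $\sqrt{W_1^*}\le\mu^2\sqrt{W_1(0)}$ and, by \eqref{step},
\[
\sqrt{W_{k+1}^*}\le\lambda\sqrt{W_k^*}+C\big(\nu(k-1)+\|\omega(k)\|\big).
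\]
We iterate this inequality and apply \eqref{init} and \eqref{lower}, which do not depend on the absence of disturbances.

Under the additional hypotheses, the constants of Lemma \ref{Dec} and Proposition \ref{Err} are uniform in $p$. The form $N_\theta^2$ is positive definite and continuous in $(\theta,p)\in\Omega\times\Omega$. By compactness, $\eps$ and the remaining constants are uniform too.
\qed

\medskip
\noindent{\it Proof of Theorem \ref{Any}.}
By Lemma \ref{Dec}, $\sum_kb_k^2<\infty$. Hence $x_d(k)\to0$ and, by Lemma \ref{Plan}, $\Delta u_k^*\to0$. It follows that $(u(k))$ and $(v_k)$ have the same limit points, and that Lemma \ref{First} applies for large $k$. Since $\delta_k^*=E(v_k)$ and $g$ is lower semicontinuous, every limit point $\bar u$ satisfies $g(\bar u,E(\bar u))\le0$.

Now suppose that all gains equal $D_0$. Let $\varphi=\|E(\cdot)\|_S^2$, with minimum $\varphi^*$ on $\UU$ and set of minimizers $\UU^*$. Fix $v^*\in\UU^*$. Expanding $\varphi$ at $v^*$ and using first-order optimality, we get $\varphi(v)-\varphi^*\ge\|D_0(v-v^*)\|_S^2$ on $\UU$. So $\UU^*=\{v\in\UU:D_0v=D_0v^*\}$. By Hoffman (1952), the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the norm of the violation. Therefore
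\[
\dist(v,\UU^*)\le C\sqrt{\varphi(v)-\varphi^*},\qquad v\in\UU .
\]
Let $v_k'$ be the point of $\UU^*$ nearest to $v_k$. For large $k$, convexity and Lemma \ref{First} give
\[
\varphi(v_k)-\varphi^*\le2\langle\delta_k^*,D_0(v_k-v_k')\rangle_S\le Cb_k\|v_k-v_k'\|\le Cb_k\sqrt{\varphi(v_k)-\varphi^*}.
\]
Together with Lemma \ref{Plan}, this shows that
\[
0\le\varphi(v_k)-\varphi^*\le V_k^*-\varphi^*\le W_k^*-\varphi^*\le Cb_k^2 .
\]
By Lemma \ref{Dec}, $W_k^*-\varphi^*$ decays exponentially. So does $b_k$, because $cb_k^2\le W_k^*-W_{k+1}^*\le W_k^*-\varphi^*$. Hence $u(k)$ converges exponentially, and its limit lies in $\UU^*$.
\qed

\section{Extended Infinite Horizon MPC with zone control}
\subsection{Formulation and results}

We now ask that the output enter a non-empty closed rectangle $\YY$ while the input approaches a target $u_{des}$. Let $Q_y,Q_u$ be positive semidefinite and let $R,S_y,S_u$ be positive definite. Write $u(j|k)=u(k-1)+w_0+\dots+w_j$. For $y_{sp}\in\YY$, the slacks are $\delta_y^\theta=x_s^\theta(m-1|k)-y_{sp}$ and $\delta_u=u(m-1|k)-u_{des}$. The cost is
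\begin{multline*}
V_k^\theta(w)=\min_{y_{sp}\in\YY}\Big\{\sum_{j=0}^\infty\|y^\theta(j|k)-y_{sp}-\delta_y^\theta\|_{Q_y}^2+\sum_{j=0}^\infty\|u(j|k)-u_{des}-\delta_u\|_{Q_u}^2\\
+\sum_{j=0}^{m-1}\|w_j\|_R^2+\|\delta_y^\theta\|_{S_y}^2+\|\delta_u\|_{S_u}^2\Big\}.
\end{multline*}
The control optimization problem is that of Section 2 with these costs. Let $y_{sp,k}^*$ be the minimizer for $\theta=p$ and $w=\Delta u_k^*$. For $\Omega=\{p\}$ this is the controller of Gonz\'alez and Odloak (2009). In general it is a version of that of Gonz\'alez, Marchetti and Odloak (2009), in which each model uses its best set-point on both sides of \eqref{contr}.

\begin{assump}\label{A3}
The target is compatible with the constraints: $u_{des}\in\UU$ and $d+D_0u_{des}\in\YY$.
\end{assump}

Let $E_y(u)$ be $d+D_0u$ minus its projection on $\YY$ for the norm $\|\cdot\|_{S_y}$. Here $u\in\UU$ is a stalling point if no $v\in\UU$ satisfies
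\begin{equation}\label{stallz}
\langle E_y(u),D_0^\theta(v-u)\rangle_{S_y}+\langle u-u_{des},v-u\rangle_{S_u}<0\qquad\text{for all }\theta\in\Omega .
\end{equation}

\begin{thm}[Convergence]\label{ConvZ}
Fix $d$, $\YY$ and $u_{des}$, and consider the initial states with $x_s(0)-D_0u(0)=d$. Under Assumptions \ref{A1} and \ref{A3}, the following are equivalent.
\begin{enumerate}
\item[(i)] $V_k^*\to0$ for each of these initial states.
\item[(ii)] There are $C>0$ and $\lambda\in(0,1)$ such that, for each of them and all $k\ge1$,
\[
\sqrt{V_k^*}+\|y(k)-y_{sp,k}^*\|+\|u(k)-u_{des}\|+\|x_d(k)\|\le C\lambda^k\big(\|u(0)-u_{des}\|+\|x_d(0)\|\big).
\]
\item[(iii)] The only stalling point is $u_{des}$.
\end{enumerate}
\end{thm}

\begin{thm}[Stability]\label{StabZ}
Under Assumptions \ref{A1} and \ref{A3}, suppose that
\begin{equation}\label{tune}
4S_u-(D_0^\theta-D_0)^TS_y(D_0^\theta-D_0)\quad\text{is positive definite for all }\theta\in\Omega .
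\end{equation}
Then statement (ii) of Theorem \ref{ConvZ} holds, with $C$ and $\lambda$ independent of $d$, $\YY$ and $u_{des}$. Convergence can fail if the matrices in \eqref{tune} are only positive semidefinite.
\end{thm}

In the nominal case \eqref{tune} holds for every positive definite $S_u$. The lower bound on $S_u$ in Alvarez et al.\ (2024) is therefore unnecessary.

\subsection{Proofs of Theorems \ref{ConvZ} and \ref{StabZ}}

Regard $(y,u)$ as the output, with static state $(x_s,u)$. The costs then have the form \eqref{cost}, with $D_0^\theta$, $\Psi^\theta$, $Q$ and $S$ replaced by
\[
\begin{bmatrix}D_0^\theta\\ I\end{bmatrix},\qquad
\begin{bmatrix}\Psi^\theta\\0\end{bmatrix},\qquad
\begin{bmatrix}Q_y&0\\0&Q_u\end{bmatrix},\qquad
\begin{bmatrix}S_y&0\\0&S_u\end{bmatrix},
\]
and with $\TT=\YY\times\{u_{des}\}$. We have $E(u)=(E_y(u),u-u_{des})$, and \eqref{stall} becomes \eqref{stallz}. Thus Lemmas \ref{Dec}--\ref{Rest} apply. Below, $D_0^\theta$ and $\Psi^\theta$ keep their original meaning, and $\bar g(u)=g(u,E(u))$ is computed for the enlarged output.

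\begin{lem}\label{Zone}
Under Assumptions \ref{A1} and \ref{A3}, suppose that $\bar g(u)\ge\kappa\|u-u_{des}\|$ on $\UU$ for some $\kappa>0$. Then statement (ii) of Theorem \ref{ConvZ} holds, with constants that depend on $d$, $\YY$ and $u_{des}$ only through $\kappa$.
\end{lem}

\begin{proof}
We have $\|v_k-u_{des}\|\le Cb_k$. This follows from Lemma \ref{First} if $\|\Delta u_k^*\|\le\rho/2$, and from Lemma \ref{Plan} and the boundedness of $\UU$ otherwise. Since $E$ is Lipschitz and $E(u_{des})=0$, we get $\|\delta_k^*\|\le Cb_k$ and hence $W_k^*\le Cb_k^2$. By Lemma \ref{Dec}, $W_{k+1}^*\le\lambda^2W_k^*$ for some $\lambda\in(0,1)$. Also
\[
W_1^*\le W_1(0)\le C\big(\|u(0)-u_{des}\|+\|x_d(0)\|\big)^2 .
\]
Finally, writing $\delta_k^*=(\delta_{y,k}^*,\delta_{u,k}^*)$, we have
\[
y(k)-y_{sp,k}^*=\delta_{y,k}^*+\Psi x_d(k)-D_0(v_k-u(k)),\qquad u(k)-u_{des}=\delta_{u,k}^*-(v_k-u(k)).
\]
The norms of $\delta_k^*$, $x_d(k)$ and $v_k-u(k)$ are at most $C\sqrt{W_k^*}$, and the result follows.
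\end{proof}

\noindent{\it Proof of Theorem \ref{ConvZ}.}
Clearly (ii) implies (i), and (i) implies (iii) by Lemma \ref{Rest}. Assume (iii). Then $\bar g$ is lower semicontinuous, vanishes at $u_{des}$ and is positive elsewhere on $\UU$.

Near $y_{des}=d+D_0u_{des}$, the rectangle $\YY$ coincides with a closed convex cone with apex $y_{des}$. The projections on these two sets are non-expansive and fix $y_{des}$, so they agree near $y_{des}$. The projection on a cone is positively homogeneous about its apex. Hence there is $\eta>0$ such that
\[
E(u_{des}+t\xi)=tE(u_{des}+\xi)\qquad\text{for }\|\xi\|\le\eta,\ 0\le t\le1 .
\]
We take $\eta$ so small that, within distance $\eta$ of $u_{des}$, the rectangle $\UU$ also coincides with a cone with apex $u_{des}$.

By lower semicontinuity, there is $\kappa>0$ such that $\bar g(u)\ge\kappa\|u-u_{des}\|$ on the compact set $\{u\in\UU:\|u-u_{des}\|\ge\eta\}$. Any other point of $\UU\setminus\{u_{des}\}$ is $u=u_{des}+t(u'-u_{des})$, with $u'\in\UU$, $\|u'-u_{des}\|=\eta$ and $0<t<1$. For $v'\in\UU$, the point $v=u_{des}+t(v'-u_{des})$ lies in $\UU$, and $u-v=t(u'-v')$. Since $E(u)=tE(u')$, we obtain
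\[
\bar g(u)\ge t\,\bar g(u')\ge\kappa\|u-u_{des}\|.
\]
Lemma \ref{Zone} gives (ii).
\qed

\medskip
\noindent{\it Proof of Theorem \ref{StabZ}.}
Let $u\in\UU$ with $\xi=u-u_{des}\ne0$. Since $d+D_0u_{des}\in\YY$, the variational inequality for the projection on $\YY$ gives $\langle E_y(u),D_0\xi\rangle_{S_y}\ge\|E_y(u)\|_{S_y}^2$. Hence, for every $\theta$,
\begin{align*}
\langle E_y(u),D_0^\theta\xi\rangle_{S_y}+\|\xi\|_{S_u}^2
&\ge\|E_y(u)\|_{S_y}^2+\langle E_y(u),(D_0^\theta-D_0)\xi\rangle_{S_y}+\|\xi\|_{S_u}^2\\
&\ge\|\xi\|_{S_u}^2-\tfrac14\|(D_0^\theta-D_0)\xi\|_{S_y}^2\ \ge\ \kappa\|\xi\|^2 .
\end{align*}
Here $\kappa>0$ comes from \eqref{tune} and the compactness of $\Omega$, and does not depend on $d$, $\YY$ or $u_{des}$. Taking $v=u_{des}$ in the definition of $g$ gives $\bar g(u)\ge\kappa\|\xi\|$, and Lemma \ref{Zone} applies.

For the last claim, take $n_u=n_y=1$ and two stable models with gains $1$ and $-1$, the first being the plant. Let $S_y=S_u=1$, $\UU=[-1,1]$, $\YY=[-1,0]$ and $d=u_{des}=0$. The expression in \eqref{tune} takes the values $4$ and $0$. For $u\in(0,1]$ we have $E_y(u)=u$, so the left-hand side of \eqref{stallz} vanishes for the second model and every $v$. Each such $u$ is a stalling point, and convergence fails by Theorem \ref{ConvZ}.
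\qed

\section{Appendix}

\noindent{\it Checking condition {\rm(P)}.}
Suppose that $(D_0^\theta)^TSD_0^{\theta'}$ has a positive definite symmetric part for all $\theta,\theta'\in\Omega$. Adding up the products in (P) shows that (P) holds whichever model is the plant. For finite $\Omega$, this sufficient condition is a system of linear matrix inequalities in $S$.

For a single output, (P) holds if and only if every non-zero entry of $D_0$ has the same strict sign in all models. Necessity follows by taking $\xi=\mathbf e_i$. For sufficiency, choose $i$ such that $(D_0)_i\xi_i$ has the sign of $D_0\xi$.

With two outputs the shape of $S$ matters. Let $D_0=I$, and let a second model have as gain the rotation $J$ by an angle $\alpha\in(0,\pi)$. Every matrix in $\DD$ is then regular, and
\[
\operatorname{tr}(J^TS)=\cos\alpha\,\operatorname{tr}S,\qquad (J^TS)_{11}=S_{11}\cos\alpha+S_{12}\sin\alpha .
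\]
If $\alpha\ge\pi/2$, the trace is not positive, so (P) fails for every $S$. If $\alpha<\pi/2$, then (P) holds for all positive multiples of $I$, but fails for every positive definite $S$ with $S_{12}\le-S_{11}\cot\alpha$, however large.

\medskip
\noindent{\it Output feedback.}
Consider a compact family of stable input-output models of a common order $n\ge1$,
\[
y(k)=\sum_{i=1}^nA_i^\theta y(k-i)+\sum_{i=0}^nB_i^\theta u(k-i)+\text{constant}.
\]
Let $\Delta y(k)=y(k)-y(k-1)$ and
\[
x_d(k)=\big(\Delta y(k),\dots,\Delta y(k-n+1),\ \Delta u(k),\dots,\Delta u(k-n+1)\big).
\]
Taking differences gives $x_d(k)=F^\theta x_d(k-1)+D_d^\theta\Delta u(k)$, where the non-zero eigenvalues of $F^\theta$ are roots of $\det(z^nI-\sum_iA_i^\theta z^{n-i})$. Write $\Delta y(k)=Hx_d(k)$ and set
\[
\Psi^\theta=-H(I-F^\theta)^{-1}F^\theta,\qquad D_0^\theta=H(I-F^\theta)^{-1}D_d^\theta,\qquad x_s=y-\Psi^\theta x_d .
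\]
Since $H-\Psi^\theta=H(I-F^\theta)^{-1}$, we find
\[
x_s(k)-x_s(k-1)=(H-\Psi^\theta)x_d(k)+\Psi^\theta x_d(k-1)=D_0^\theta\Delta u(k).
\]
These models thus have the form \eqref{plant}, and Assumption \ref{A1} holds when the plant is one of them. Their common dynamic state consists of past measurements, so for such families all our theorems apply to an output feedback controller.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alvarez, L.A., de Bernardini, D.F., Gallesco, C. (2024). Convergence and stability analysis of the extended infinite horizon model predictive control. arXiv:2411.14370.

Badgwell, T.A. (1997). Robust model predictive control of stable linear systems. \emph{Int. J. Control} 68, 797--818.

Fiedler, M., Pt\'ak, V. (1962). On matrices with non-positive off-diagonal elements and positive principal minors. \emph{Czechoslovak Math. J.} 12, 382--400.

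Fliege, J., Svaiter, B.F. (2000). Steepest descent methods for multicriteria optimization. \emph{Math. Methods Oper. Res.} 51, 479--494.

Gonz\'alez, A.H., Marchetti, J.L., Odloak, D. (2009). Robust model predictive control with zone control. \emph{IET Control Theory Appl.} 3, 121--135.

Gonz\'alez, A.H., Odloak, D. (2009). A stable MPC with zone control. \emph{J. Process Control} 19, 110--122.

Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 263--265.

K\"ohler, M., Kr\"ugel, L., Gr\"une, L., M\"uller, M.A., Allg\"ower, F. (2023). Transient performance of MPC for tracking. arXiv:2303.10006.

Kuntz, S.J., Rawlings, J.B. (2024). Offset-free model predictive control: stability under plant-model mismatch. arXiv:2412.08104.

Limon, D., Alvarado, I., Alamo, T., Camacho, E.F. (2008). MPC for tracking piecewise constant references for constrained linear systems. \emph{Automatica} 44, 2382--2387.

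Morari, M. (1985). Robust stability of systems with integral control. \emph{IEEE Trans. Automat. Control} 30, 574--577.

Odloak, D. (2004). Extended robust model predictive control. \emph{AIChE J.} 50, 1824--1836.

Rawlings, J.B., Muske, K.R. (1993). The stability of constrained receding horizon control. \emph{IEEE Trans. Automat. Control} 38, 1512--1516.

Raymond, M., Moussa, K., Alamo, T., Fiacchini, M., Lauber, J. (2026). Incremental model predictive control for reference tracking of nonlinear anesthesia dynamics. arXiv:2611.16537.

Shead, L.R.E., Muske, K.R., Rossiter, J.A. (2008). Conditions for which MPC fails to converge to the correct target. \emph{Proc. 17th IFAC World Congress}.

\endgroup
\end{document}
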